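# Locally Optimal Collaborative Design Is PLS-Complete over Interfaces of Two Binary Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a collaborative design network, agents who share only design parameters can find a globally optimal design by dynamic programming. We study agents who share performance measures and ask only for an exact *local* optimum, a design that no change of one parameter improves. We prove that finding one is PLS-complete on a chain of agents of bounded size, even when each interface holds just one binary performance measure and one more binary variable. With a larger constant interface, it remains PLS-complete when all probability tables come from a fixed finite list. For two agents, we classify every fixed interface made of binary design parameters and binary performance measures. Polynomial communication suffices if the interface has no performance measure, or consists of a single one. In every other case, exponential communication is needed in the worst case.

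## 1. INTRODUCTION

Xiang, Chen and Havens [14] asked how the interface between designers in a supply chain affects the cost of optimal design. For interfaces made of design parameters, they gave a dynamic program that finds a global optimum. For interfaces made of performance measures, their algorithm does no better than exhaustive search. The second case matters because a supplier normally discloses how a component performs and keeps its design private.

Later work on limited memory influence diagrams explains part of this gap. Global optimization is NP-hard even with bounded treewidth and bounded variable domains, although it has a fully polynomial approximation scheme there [9, 10]. A common response is to let each decision maker improve its own choice until nobody can. Single policy updating [8] works this way, and so does local search for maximum a posteriori (MAP) assignments [11]. We ask whether this weaker goal can be reached efficiently over small performance interfaces, by any method.

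The class PLS [5] captures the difficulty of finding local optima. The classical hardness results for sums of local utilities [4, 7, 12] use networks of unbounded treewidth. With bounded treewidth, local search can take exponentially many steps [2], but dynamic programming still finds an optimum quickly. Scheduling gives PLS-complete problems of a numerical kind, with moves that reassign many jobs at once [3]. We know of no earlier PLS-hardness result for influence diagrams of bounded treewidth. For two parties, Babichenko, Dobzinski and Nisan [1] proved communication lower bounds for local search and for potential games. They do not restrict the dimension of the interaction between the players.

We show that one binary performance measure, together with one more binary variable, makes local optimization as hard as it is in general. On a chain of small agents the problem is PLS-complete. Between two agents it requires exponential communication, with no complexity assumption. For two agents the threshold is exact, since we give an efficient protocol for a lone binary measure. We also obtain one fixed unobservable Markov decision process with two actions for which finding a locally optimal plan is PLS-complete.

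The lower bounds concern exact local optimality, and the utility differences in our instances are exponentially small. The approximation scheme cited above makes this unavoidable on chains of small agents.

The construction uses three known devices: two copies of a circuit that take turns [7, 12], packing equations into the digits of one integer [6], and embedding linear maps in stochastic matrices [13]. The new observation is that a single squared sum can enforce all the wiring of both copies while every error remains repairable by changing one bit. One binary performance measure can carry that sum.

Section 2 gives definitions and the results we cite. Section 3 treats two agents and contains the main construction. Section 4 traces a small example. Section 5 treats chains of agents, and Section 6 concludes.

## 2. BACKGROUND

### 2.1 Collaborative Design Networks

A *collaborative design network* (CDN) [14] is a directed acyclic graph over design parameters, environmental factors, performance measures and utility nodes. An environmental factor has a prior distribution. A performance measure has a conditional probability table, and its parents may be variables of the first three kinds. A utility node is a [0,1]-valued function of performance measures.

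A *design* assigns values to all design parameters, which are binary in this paper. Its expected utility EU is a weighted average of the expected values of the utility nodes. A CDN may also have design constraints. We allow these in Section 3.1 and have none elsewhere.

The variables are covered by the subdomains of agents A₁, …, A_g, who are arranged in a tree. A variable held by two agents is also held by every agent between them. Each variable lies, together with all its parents, in the subdomain of some agent, who holds its table. The *interface* of two adjacent agents is the set of variables they share. A CDN is a *chain* if the tree is a path. Its agents have *bounded size* if each has a bounded number of variables with bounded domains.

Each design parameter has one *owner* among the agents who hold it. In a communication protocol, each agent starts with its own tables and must finish with the values of its design parameters.

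### 2.2 Local Optimality

**DEFINITION 1.** A design is *k-optimal* if no change of at most k design parameters increases EU. It is *agent-optimal* if no agent can increase EU by changing parameters that it owns.

Every agent-optimal design is 1-optimal. A lower bound for finding 1-optimal designs therefore applies to all these notions.

A search problem is in PLS if its solutions are the local optima of an objective for which a starting point, the value of a point, and an improving neighbor (if any) are computable in polynomial time. A polynomial-time algorithm for a PLS-complete problem would give one for every problem in PLS. On a chain of agents of bounded size, EU can be computed exactly in polynomial time. Finding an agent-optimal design, or a k-optimal design for fixed k, is then in PLS.

We use three published results.

**Fact A** [5]. Given a Boolean circuit that computes a nonnegative integer V(z), it is PLS-complete to find an input z at which no single flip increases V. Taking S(z) to be the best neighbor of z shows that the following is also PLS-hard: given circuits S and V, find z with V(S(z)) ≤ V(z).

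**Fact B** [4]. Consider a sum of nonnegative integer functions, each of at most six Boolean variables, in which each variable occurs in at most two functions. It is PLS-complete to find an assignment at which no single flip increases the sum.

**Fact C** [1]. For infinitely many N, there is a graph on N vertices, of degree at most an absolute constant, with the following property. Two parties hold functions f₁ and f₂ from the vertices to positive integers of size N^{O(1)}. Every randomized protocol that finds a local maximum of f₁ + f₂ with probability at least 2/3 exchanges N^{Ω(1)} bits in the worst case.

## 3. LOCALLY OPTIMAL DESIGN WITH TWO AGENTS

Let each of two agents have at most n design parameters. Let b bound the bit length of the probabilities and expected utilities that they compute locally.

### 3.1 One Performance Measure as Agent Interface

Suppose the interface is a single binary measure m. Name the agents so that A₁ holds the parents of m. The subdomain of A₁ is then closed under taking parents, and it affects the other variables only through m. For valid local designs x of A₁ and y of A₂, we can write

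EU(x, y) = α(x) + β(y) + p(x) λ(y).

Here α(x) is the expected utility of A₁, and p(x) = P(m = 1 | x). The expected utility of A₂ is β(y) when m = 0 and β(y) + λ(y) when m = 1.

Best responses in such a function are monotone, so the standard bisection for monotone maps applies. Ties are broken by a fixed rule.

**ALGORITHM 1.**

1. A₁ lists the distinct values of p(x) as p₁ < … < p_J, and sets lo = 1 and hi = J.
2. A₁ sends p_j, where j = ⌊(lo + hi)/2⌋.
3. A₂ chooses y maximizing β(y) + p_j λ(y), and sends λ(y).
4. A₁ chooses x maximizing α(x) + p(x) λ(y). Let T(j) be the index with p(x) = p_{T(j)}.
5. If T(j) = j, the agents adopt (x, y) and stop. Otherwise A₁ sets lo = j + 1 if T(j) > j, or hi = j − 1 if T(j) < j, and returns to step 2.

**PROPOSITION 2.** *Algorithm 1 finds an agent-optimal design with O(nb) bits of communication.*

Proof: Let y and y′ be best responses to p < p′. Adding the two optimality inequalities gives (p′ − p)(λ(y′) − λ(y)) ≥ 0. The same argument applies to A₁, so T is nondecreasing.

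The algorithm maintains lo ≤ hi, T(lo) ≥ lo and T(hi) ≤ hi. Indeed, if T(j) > j, then j < hi and T(j + 1) ≥ T(j) ≥ j + 1. The other case is symmetric. The interval halves in each round, so the algorithm stops within n + 1 rounds. At that point p(x) = p_j, so x and y are best responses to each other. □

### 3.2 One More Binary Variable in the Interface

We first identify a family of objectives that fit through a small interface. We state this for any number of agents, for use in Section 5.

**LEMMA 3.** *Let c be a possibly empty vector of bits, and let y₁, …, y_g be disjoint groups of further bits. Suppose*

F = Σᵢ βᵢ(c, yᵢ) − ( Σᵢ uᵢ(c, yᵢ) )²,  (1)

*where βᵢ and uᵢ take integer values of absolute value at most B, a power of two. Then there is a chain CDN with EU = 1/2 + κF for a constant κ > 0, in which Aᵢ has private parameters yᵢ and each interface consists of c and one binary performance measure. The tables of Aᵢ depend only on βᵢ, uᵢ, i, g and B, and their entries have O(g + log B) bits.*

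Proof: For 1 ≤ i < g, let mᵢ ∈ {−1, +1} be the measure shared by Aᵢ and Aᵢ₊₁. Put m₀ = 0. Define the table of mᵢ by

E[mᵢ | mᵢ₋₁, c, yᵢ] = mᵢ₋₁/4 + uᵢ/(4ⁱB).

The right side lies in [−1/2, 1/2], so this is a valid table. By induction, E[mᵢ] = (u₁ + … + uᵢ)/(4ⁱB). Put

rᵢ = βᵢ − uᵢ² − 2·4^{i−1} B uᵢ mᵢ₋₁ and Z = 4^{g+1}B².

Then |rᵢ| ≤ Z/4. Give Aᵢ a private measure oᵢ ∈ {0,1} with P(oᵢ = 1 | mᵢ₋₁, c, yᵢ) = 1/2 + rᵢ/Z. Give it a utility node equal to oᵢ, with weight 1/g. We have

E[rᵢ] = βᵢ − uᵢ² − 2uᵢ(u₁ + … + uᵢ₋₁).

These terms sum to F, so EU = 1/2 + F/(gZ). □

Note that c need not be shared as a design parameter. It can be private to A₁ and passed along by performance measures that copy it deterministically. For a single bit c, each interface then consists of two binary performance measures.

We next show that objectives of the form (1) can express arbitrary local search.

**DEFINITION 4.** A *program* has bits x₁, …, x_L, partitioned into *blocks*. The first h bits are *inputs*. A function of the bits is *local* if it depends on only one block. The program specifies:

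- for each k > h, a local Boolean *target* t_k that depends only on x₁, …, x_{k−1};
- local Boolean *outputs* σ₁, …, σ_h;
- a *score* v, which is a sum of local integer functions and always lies between 0 and a positive integer W.

The *run* on z ∈ {0,1}^h is the unique assignment with inputs z and with x_k = t_k for all k > h. Let S(z) and V(z) be the output vector and the score of this run. The input z is *terminal* if V(S(z)) ≤ V(z).

For e ∈ {−1, 0, 1}^L, write [e] = Σ_k 4^{L−k} e_k. Put R = 4^L, so that |[e]| < R/3.

**LEMMA 5.** *Let e, e′ ∈ {−1, 0, 1}^L. Suppose the first nonzero entry of e is at position k, and e′ is zero at positions 1, …, k. Then |[e′]| ≤ |[e]| − 1. In particular, [e] = 0 only if e = 0.*

Proof: Let w = 4^{L−k}. The positions after k contribute at most (w − 1)/3 in absolute value. Hence |[e]| − |[e′]| ≥ w − 2(w − 1)/3 ≥ 1. □

Take two copies x⁰ and x¹ of the bits of a program, and one *control bit* c. For j ∈ {0,1}, define the errors of copy j by

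e^j_k = x^j_k − σ_k(x^{1−j}) for k ≤ h,

e^j_k = x^j_k − t_k(x^j) for k > h.

Put

G_j = Σ_{k>h} 4^{L−k} e^j_k and H_j = [e^j].

By Lemma 5, G_j = 0 exactly when copy j is a run. Likewise, H_j = 0 exactly when copy j is the run on the outputs of the other copy. With M = (W + 2)R, define

F(c, x⁰, x¹) = R² v(x^c) − (M G_c + H_{1−c})².  (2)

We call copy c *active* and the other copy *passive*. For each value of c, both v(x^c) and M G_c + H_{1−c} are sums of functions of one block of one copy. Hence (2) has the form (1), however the blocks are distributed among agents.

**PROPOSITION 6.** *If no single flip increases the function (2), then the input of the active copy is terminal.*

Proof: Write ℓ = M G_c + H_{1−c}.

First, we show that G_c = 0. Otherwise, let k > h be least with e^c_k ≠ 0, and flip x^c_k. Targets depend only on earlier bits, so the errors of copy c at positions h + 1, …, k are now all zero. By Lemma 5, |G_c| falls by at least 1. Before and after the flip we have |H_{1−c}| < R/3, so |ℓ| falls by more than M − R = (W + 1)R. Thus ℓ² falls by more than (W + 1)²R². The score term falls by at most WR². Hence F increases, a contradiction.

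Second, we show that H_{1−c} = 0. Otherwise, let k be least with e^{1−c}_k ≠ 0, and flip x^{1−c}_k. This changes neither v(x^c) nor G_c = 0, since both depend only on the active copy. The errors of the passive copy at positions 1, …, k are now zero. By Lemma 5, |ℓ| = |H_{1−c}| falls. Hence F increases, a contradiction.

The active copy is therefore the run on some z, and the passive copy is the run on S(z). In particular, G_{1−c} = 0. Flipping c changes F by

R² (V(S(z)) − V(z)) − H_c².

Scores are integers and H_c² < R². This change would therefore be positive if V(S(z)) > V(z). Hence z is terminal. □

**THEOREM 7.** *Fix s and q. Let two agents have an interface made of s binary design parameters and q binary performance measures.*

1. *If q = 0, or if (s, q) = (0, 1), an agent-optimal design can be found with O(nb) bits of communication.*
2. *In every other case, for infinitely many n, every randomized protocol that finds a 1-optimal design with probability at least 2/3 exchanges 2^{Ω(n)} bits in the worst case. This holds with b = O(n).*

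Proof: Part 1 is Algorithm 2 of [14] when q = 0, and Proposition 2 otherwise.

For part 2, take an instance of Fact C. Name the vertices by strings of h = ⌈log₂ N⌉ bits, with unused strings naming a fixed vertex. We build a program with two blocks.

The first block holds the input z. The second block holds a string z′ whose target is z. It also holds O(log N) further bits, whose targets are the binary digits of f₁ at the neighbors of z, listed in a fixed order. All targets are thus functions of the first block.

The outputs name a neighbor of z′ that maximizes its recorded f₁-value plus its f₂-value. If z′ has no neighbor, they name z′ itself. The outputs are thus functions of the second block. The score is f₁(z) + f₂(z′). An input is terminal exactly when it names a local maximum of f₁ + f₂.

Give both copies of the first block to A₁, and both copies of the second block to A₂. Apply Lemma 3 to (2), with a bound B that depends only on N. The tables of Aᵢ can be computed from fᵢ alone. Both n and b are O(log N), and the interface has (s, q) = (1, 1). The note after Lemma 3 gives (s, q) = (0, 2). All remaining cases follow by adding dummy interface variables.

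By Proposition 6, a 1-optimal design reveals a local maximum to A₁, who can announce it with h bits. Fact C gives a lower bound of N^{Ω(1)} − h = 2^{Ω(n)} bits. □

In summary, two agents can cheaply agree on a local optimum over a lone binary measure. Adding one binary parameter or measure to that interface makes the cost exponential.

## 4. EXAMPLE: TWO COPIES TAKING TURNS

Consider the program with input x₁, a second bit x₂ with target x₁, constant output 1, and score x₂. Then S(z) = 1 and V(z) = z, so the only terminal input is 1. We have R = 16, W = 1 and M = 48.

Table 1 follows the flips used in the proof of Proposition 6.

| Flip just made | c | x⁰ | x¹ | ℓ | F |
|---|---|---|---|---|---|
| none | 0 | 01 | 00 | 44 | −1680 |
| repair the active copy | 0 | 00 | 00 | −4 | −16 |
| load the passive input | 0 | 00 | 10 | −1 | −1 |
| repair the passive copy | 0 | 00 | 11 | 0 | 0 |
| switch control | 1 | 00 | 11 | −4 | 240 |
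| load the passive input | 1 | 10 | 11 | −1 | 255 |
| repair the passive copy | 1 | 11 | 11 | 0 | 256 |

**Table 1: An improving sequence for objective (2).**

In the first row, the active copy claims a score that its input does not justify, and the penalty outweighs the claim. Errors in the passive copy are cheap, so it can be rewritten one bit at a time. Switching control creates a new input error, which the higher score pays for.

## 5. LOCALLY OPTIMAL DESIGN ON CHAINS OF AGENTS

### 5.1 Agents of Bounded Size

The agents in Theorem 7 have large tables. We now spread the same construction over many small agents.

**THEOREM 8.** *Finding a 1-optimal design, or an agent-optimal design, is PLS-complete on chains of agents of bounded size. This holds when all design parameters and performance measures are binary, each agent owns at most two parameters, and every interface consists of one design parameter and one performance measure. It also holds when every interface consists of two performance measures.*

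Proof: Take circuits S and V from Fact A, and combine them into one circuit of two-input NAND gates.

We define a program. Each circuit input is a block of one bit. Each gate is a block of two bits, called its *pins*, and the gates are listed in topological order. The *value* of an input is its bit, and the value of a gate is the NAND of its pins. Every value is thus a local function.

The target of a pin is the value of the input or gate that feeds it. The outputs σ_k are the values of the output nodes of S. The score is the integer whose binary digits are the values of the output nodes of V. The runs of this program are the evaluations of the circuit, so it computes the given S and V.

Give each block of each copy to its own agent. Let A₁ hold an input bit and own c. Apply Lemma 3 to (2). Each table has a bounded number of entries, each of polynomial length, so the CDN is built in polynomial time.

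By Proposition 6, every 1-optimal design yields a z with V(S(z)) ≤ V(z). The note after Lemma 3 gives the version with two performance measures. □

A lone performance measure is enough if two parameters may change together.

**PROPOSITION 9.** *Finding a 2-optimal design is PLS-complete on chains of agents of bounded size in which every interface is a single binary performance measure.*

Proof: Take a sum C₁ + … + C_g from Fact B, with values between 0 and W. Give Aᵢ private copies of the variables of Cᵢ. Number the variables that have two copies, and let e_k be the difference between the two copies of the k-th one. Put

F = Σᵢ Cᵢ − ((W + 1)[e])².

This has the form (1) with no control bits, so Lemma 3 applies.

If e ≠ 0, flip one copy of the first variable whose copies disagree. By Lemma 5, F increases by at least (W + 1)² − W > 0. Hence a 2-optimal design has e = 0. Flipping all copies of one variable changes at most two parameters and keeps e = 0. The common assignment is therefore a local maximum of the original sum. □

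For chains of agents of bounded size, this classifies the cost of 2-optimality by interface type. With design parameters only, the algorithm of [14] finds a global optimum in polynomial time. Every type with s ≥ 0 binary design parameters and q ≥ 1 binary measures is PLS-complete, by Proposition 9 and dummy variables.

### 5.2 Agent-by-Agent Improvement

An *ascent* is a sequence of designs in which, at each step, one agent changes parameters it owns and strictly increases EU. It is *maximal* if it cannot be continued. With a second control bit, we can force every ascent to follow the program.

**THEOREM 10.** *Consider chains of agents of bounded size whose interfaces consist of two binary design parameters and one binary performance measure.*

1. *There are such chains with g agents, and initial designs, from which every maximal ascent has 2^{Ω(g)} steps.*
2. *Given such a chain and an initial design, it is PSPACE-hard to find the last design of any maximal ascent.*

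Proof: Take circuits S and V such that S(z) ≠ z implies V(S(z)) > V(z). Form the program of Theorem 8, adding gates if necessary so that every input feeds a pin. Two different runs then differ in at least two blocks. Give each block of each copy to its own agent.

Two further agents own one control bit each. The values 00, 01, 11, 10 encode phases 0, 1, 2, 3, so one step can move only to an adjacent phase modulo 4. For j ∈ {0,1}, define

F = 2R² v(x^j) − (M G_j + H_{1−j})² in phase 2j,

F = R² (v(x⁰) + v(x¹)) − M² (R G_j + H_{1−j})² in phase 2j + 1.

This has the form (1). Start in phase 0, with x⁰ the run on an input z₀ and x¹ the run on S(z₀). Then F ≥ 0 throughout any ascent.

The score terms are at most 2WR², which is less than (W + 1)²R². Hence F ≥ 0 forces G_j = 0 in phase 2j. In phase 2j + 1 it forces R G_j + H_{1−j} = 0, and so G_j = H_{1−j} = 0. One agent cannot turn a run into a different run. Therefore copy j cannot change during phase 2j, and neither copy can change during an odd phase.

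Suppose the ascent is in phase 2j, and copy j is the run on z. There are two possible changes of phase.

- *Backward.* This requires the other copy to be the run on some z′ with S(z′) = z. The change in F is R²(V(z′) − V(z)) + H_{1−j}². If z′ ≠ z, then V(z′) < V(z) and the change is negative. If z′ = z, then S(z) = z and H_{1−j} = 0, so the change is zero. This step never occurs.
- *Forward.* This requires H_{1−j} = 0. The change in F is R²(V(S(z)) − V(z)), which is positive exactly when S(z) ≠ z.

After a forward step, the only improving step is to the next phase. It gains R²(V(S(z)) − V(z)) − H_j² > 0 and makes the run on S(z) active.

In phase 2j, an improving flip exists whenever H_{1−j} ≠ 0, as in Proposition 6. Hence every maximal ascent activates z₀, S(z₀), S(S(z₀)), … in turn. It stops with both copies holding the run on the fixed point that this sequence reaches.

For part 1, read z as an integer, and take z₀ = 0, S(z) = min(z + 1, 2^h − 1) and V(z) = z. The circuit has O(h) gates, so g = O(h).

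For part 2, let z consist of a clock and a configuration of a polynomial-space Turing machine. The clock is long enough for the machine to halt, and halting configurations repeat. Let S advance both the machine and the clock until the clock is full, after which S(z) = z. Let V be the clock, and let z₀ be the initial configuration with clock zero. The final design shows whether the machine accepts. □

### 5.3 Agents with Fixed Tables

The tables used so far contain long numbers that depend on the instance. A larger constant interface removes the need for them.

A *register machine* has a finite control, finitely many integer registers and a finite input alphabet. On reading a letter, it updates the control and applies an integer affine map to the registers. Both updates depend only on the letter and the current control. Its *output* is a fixed integer polynomial of degree at most two in the final registers.

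The next lemma is a form of Turakainen's construction [13].

**LEMMA 11.** *Let a register machine have K control states and ρ registers, and let 2^q > K(ρ + 1)(ρ + 2)/2. There are rational stochastic matrices P_a on {0,1}^q, one for each letter a, and a utility U: {0,1}^q → [0,1], with the following property. From any initial state of the machine one can compute, in polynomial time, an initial distribution under which every word of length g has expected final utility 1/2 + κ·(its output). Here κ > 0 depends only on g and the initial state.*

Proof: Encode a machine state by a vector ψ. It has one coordinate for each pair of a control state and a monomial of degree at most two in the registers. The coordinate equals the value of the monomial if that control state is current, and zero otherwise. Affine substitution does not raise degree, so each letter a acts on ψ by a fixed matrix T_a. The output is ω·ψ for a fixed vector ω.

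The dimension of ψ is less than 2^q. Choose an injective rational linear map X from the space of these vectors into the vectors of length 2^q with coordinate sum zero. The all-ones vector **1** is outside its image. Hence X has a rational left inverse Y with Y**1** = 0. For a small fixed rational δ > 0, put

P_a = 2^{−q} **11**ᵀ + δ X T_a Y and U = ½·**1** + δ Yᵀω.

Each P_a has positive entries and column sums 1, and U has entries in [0,1]. For every η and ψ,

P_a (2^{−q}**1** + ηXψ) = 2^{−q}**1** + δη X T_a ψ,

U·(2^{−q}**1** + ηXψ) = 1/2 + δη (ω·ψ).

Start from 2^{−q}**1** + ηXψ₀, where ψ₀ encodes the initial state and η > 0 is small enough to make this a distribution. The claim follows with κ = ηδ^{g+1}. □

Such a process is a chain CDN. The state after each letter forms an interface of q binary performance measures, whose tables are obtained from P_a by the chain rule. The first agent draws the initial state as an environmental factor. The last agent holds the utility.

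**THEOREM 12.** *Finding a 1-optimal design is PLS-complete in each of the following settings. In both, every agent has one binary design parameter and there is one fixed final utility.*

1. *Every interface has seven binary performance measures. The initial distribution is fixed, and every agent is of one of 22 fixed types. The input is the sequence of types.*
2. *Every interface has a fixed number of binary performance measures, and all agents use the same fixed pair of transition matrices. The input is the initial distribution and the number of agents, in unary.*

Proof: Let F be the objective built in Theorem 8, written in the form (1). It has one control bit, and each group yᵢ has at most two bits.

For part 1, use a machine whose control stores three bits (c, a, a′) and whose registers are r, ℓ and w. All start at zero. Its output is w − ℓ². A letter consists of an instruction and a data bit. The instructions are:

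- store the data bit in c, in a, or in a′ (3 instructions);
- double r (1 instruction);
- add 1 to r, or subtract 1 from r, if (c, a, a′) equals a specified pattern (16 instructions);
- add r to ℓ, or add r to w, and then clear r (2 instructions).

Only the first three instructions use the data bit.

By Horner's rule, any integer function of (c, a, a′) can be accumulated in r with a number of instructions linear in its bit length. Form a sequence that first stores c. Then, for each i, it stores the bits of yᵢ, adds uᵢ(c, yᵢ) to ℓ, and adds βᵢ(c, yᵢ) to w. This sequence has polynomial length and outputs F. Each bit of F is the data bit of exactly one instruction.

Use one agent for each instruction, with the data bit as its design parameter. Lemma 11 applies with q = 7, because 8·10 < 128. A 1-optimal design gives a point at which no flip increases F, and hence a terminal input.

For part 2, write each letter as a five-bit code for its instruction, followed by its data bit. Unused codes do nothing. The machine now reads single bits, and buffers them in its finite control. Let g be the length in bits of the sequence from part 1.

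Add registers d, d* and μ, of which the last two never change. On reading a code bit y, the machine sets d ← 4d + μy. The new output is

w − ℓ² − (d − d*)².

Start with d = 0 and μ = 4g·2^g. Let d* be the final value of d under the intended code bits. Then d − d* = μ[e] at the end, where e lists the differences between the chosen and the intended code bits.

On every word of length g, we have |r| ≤ 2^g and |ℓ|, |w| ≤ g·2^g. Thus |w − ℓ²| ≤ 2g²4^g. If some code bit is wrong, flip the first wrong one. By Lemma 5, the output increases by at least μ² − 4g²4^g > 0.

A 1-optimal word therefore has the intended code bits, and its data bits give a terminal input as in part 1. The machine is fixed and has two letters, so Lemma 11 completes the proof. □

These results apply outside collaborative design.

- A CDN without design constraints is a limited memory influence diagram whose decisions have no parents. By Theorem 8, finding a deterministic strategy that single policy updating cannot improve is PLS-complete with binary variables and bounded pathwidth.
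- In Theorem 12(1), give the design parameters uniform priors and observe a final event whose conditional probability is U. The posterior of a design is proportional to EU. Hence finding a MAP assignment that is locally optimal under single flips, with the other unobserved variables summed out, is PLS-complete with bounded pathwidth and a fixed list of tables.
- Theorem 12(2) describes one fixed unobservable Markov decision process with two actions. Given its initial distribution and a horizon in unary, finding a plan that no change of one action improves is PLS-complete.

## 6. CONCLUSION

Over small interfaces of design parameters, a chain of small agents can find a global optimum efficiently [14]. We have shown that once each interface holds a binary performance measure and one more binary variable, even an exact local optimum is as hard to find as for any problem in PLS. With seven binary measures, the hardness does not depend on long numbers in the tables. For two agents and fixed interfaces of binary parameters and measures, we have determined exactly which interfaces allow local optimization with polynomial communication.

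One case on chains of small agents remains open. When every interface is a lone binary performance measure, we have proved hardness for changes of two parameters, but not for changes by one agent. Algorithm 1 solves that case for two agents, and we do not know whether it can be solved in polynomial time on long chains.
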